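# Meta-Analysis with Leaked Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal meta-analysis combines an untrusted prior, such as a foundation model, with $n$ trusted trials to predict the effect of a future trial. The prior may be arbitrarily wrong, but it must not have seen the trials. This condition is hard to meet, because trials are published and large models are trained on what is published. This paper removes the condition for priors that learn by Bayesian updating. The prior may have absorbed an unknown, unbounded amount of information about the trials, through any experiment, selected by an adversary who knows the results. The analyst receives only the contaminated prior. We construct prediction sets with finite-sample coverage $1-\alpha$ for every such leak, every prior with a continuously differentiable log density, and every exchangeable distribution of trials.

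The method calibrates slopes of the log density in place of residuals. For Gaussian process priors it gives an explicit interval, which covers the unobserved true effect at the same level. We also determine what this protection costs. When the prior has read the published outcomes, the optimal half-width changes from the $1-\alpha$ quantile of the absolute errors to the mean of their largest $2\alpha$ fraction. With normal errors, many trials and 95% coverage, this is 5.2% wider than the interval of a correct, uncontaminated Bayesian. A lower bound matches the constant and the order of the remainder.

# 1 Introduction

Systematic reviews answer clinical questions from a few randomized trials, setting aside a much larger body of less reliable evidence. Kaul and Gordon [2024] showed how to use that evidence without trusting it. They compress it into a prior, and use conformal prediction to check the prior against the trials. A good prior gives narrow intervals, a bad prior gives wide ones, and coverage holds either way. They propose foundation models as the source of priors, and ask whether language models can thereby give rigorous scientific answers.

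One assumption stands in the way: the prior must be built without the outcomes of the trials. Kaul and Gordon identify this as a restriction and as an opportunity for abuse (their Sections 2.5 and 2.7). They also decline to draw quantitative conclusions from their own case study, because its prior was built after seeing the results.

The difficulty grows with the corpus. A trial's results appear in abstracts, registries and earlier reviews, and its participants appear in health records. A corpus large enough to yield a good prior probably contains the trials, in places nobody can list. The prior then fits past trials better than it will fit future ones. Without knowing what leaked, the analyst can neither hold it out nor retrain without it. We show that the contaminated prior itself carries enough information to restore coverage.

## 1.1 Slopes Instead of Residuals

Suppose the prior for one trial is $N(M,K)$, and it reads the published outcome $Y$ with precision $w$. The residual $Y-M$ is divided by $1+wK$, and so is the variance $K$. Their ratio $(Y-M)/K$ does not depend on $w$. This ratio is the slope of the negative log density at the published value.

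General leaks do alter the slopes. However, a correct Bayesian update cannot be expected to favor a false value over the actual one. If the clean negative log density climbs steeply in some direction away from the published outcomes, then the contaminated one must usually climb too. We use this fact to bound the denominator of a conformal e-value without ever recovering the clean scores.

## 1.2 Our Contributions

Theorem 1 gives nominal coverage under every *truthful* leak, a class which consists exactly of the Bayesian updates from adversarially selected experiments. It needs no clean trials, no membership information, and no privacy or stability bound. It applies to any exchangeable regression problem. Theorem 2 specializes the method to Gaussian processes and extends the guarantee to true effects.

Theorems 3 and 4 give matching bounds on the width. Consider a correct prior with independent $N(0,\tau^2)$ errors which has read every trial with precision $w\ge\tau^{-2}$. As $n/w\to\infty$, the best possible expected half-width at 95% coverage is as follows.

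| Coverage is required under | Half-width |
|---|---|
| verbatim leaks (exact copies or summaries) | $1.96\,\tau$ |
| all truthful leaks | $2.06\,\tau$ |
| all leaks, including untruthful ones | $\infty$ |
| verbatim leaks, seeing only point predictions | $\infty$ |

In the second row, the remainder has exact order $\min(w/n,\sqrt{w/n})$ for $w\ge2\tau^{-2}$. The algorithm attains it without being told $w$.

# 2 Preliminaries

Let $N=n+1$. Trial $i$ has features $X_i$ and observed effect $Y_i$. The future trial is $(x,y)=(X_N,Y_N)$. We write $Y=(Y_1,\dots,Y_n)$, use bars for arrays over all $N$ trials, and put $\mathcal D=(\bar X,\bar Y)$. Measurability is assumed throughout. The two tasks of Kaul and Gordon become the following, in terms defined below.

**Predicting Trials.** *The pairs $(X_i,Y_i)$ are exchangeable, $H$ is a clean prior, and $L$ is a truthful leak. From $\bar X$, $Y$ and the released prior $\widetilde H$, produce a set $C$ with $\mathbb P(y\in C)\ge1-\alpha$.*

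**Predicting Effects.** *In addition, the future trial has a true effect $u$. Given $x$, $u$, $L$ and the past trials, $y-u$ is symmetric about zero. Produce $C$ with $\mathbb P(u\in C)\ge1-\alpha$.*

The symmetry holds in the usual model $y\sim N(u,v)$, even if $v$ depends on $u$, provided the leak does not involve the future trial's noise.

## 2.1 Priors as Energies

We describe a prior on the $N$ effects by its energy, the negative log density up to an additive constant.

**Definition 1** (Clean and Released Priors). *A clean prior is a continuously differentiable $H:\mathbb R^N\to\mathbb R$, determined from $\bar X$ by a fixed rule, which is unchanged when $\bar X$ and its arguments are permuted together. A leak is a random function $L:\mathbb R^n\to(-\infty,\infty]$ with $L(Y)<\infty$. The released prior, known up to an additive constant, is*
$$\widetilde H(z)=H(z)+L(z_1,\dots,z_n).\tag{1}$$

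A Gaussian process with mean vector $\bar M$ and kernel matrix $\bar K\succ0$ has $H(z)=\frac12(z-\bar M)^T\bar K^{-1}(z-\bar M)$. Nothing requires $H$ to describe the trials correctly.

The form (1) arises whenever a model $f_\theta$ has the training objective $J(\theta)+L(f_\theta(X_1),\dots,f_\theta(X_n))$, where $J$ comes from the clean part of the corpus. One may take $\widetilde H$ to be the energy of $f_\theta(\bar X)$ under the Gibbs posterior, or the least objective value subject to $f_\theta(\bar X)=z$. Neither choice requires separating $J$ from $L$.

## 2.2 Truthful Leaks

**Definition 2** (Verbatim and Truthful Leaks). *A leak is verbatim if it is minimized at $Y$. It is truthful if, for every value of $\mathcal D$,*
$$\mathbb E\big[e^{L(Y)-L(z)}\mid\mathcal D\big]\le1\quad\text{for all }z\in\mathbb R^n.\tag{2}$$

Verbatim leaks are clearly truthful. They include $\frac12(z-Y)^TW(z-Y)$ for any $W\succeq0$. This represents reading any trials, or any pooled averages of them, any number of times. The matrix $W$ may depend on the results.

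**Proposition 1** (Truthful Leaks Are Bayesian Updates). *Up to additive constants, the truthful leaks are exactly those generated as follows. After seeing $\mathcal D$, an adversary selects a family of densities $p(\cdot\mid z)$. An outcome $Z\sim p(\cdot\mid Y)$ is drawn, and $L(z)=-\log p(Z\mid z)$.*

*Proof.* For such a leak, the left side of (2) is the integral of $p(\cdot\mid z)$ over $\{p(\cdot\mid Y)>0\}$, which is at most one. Conversely, let $\Pi$ be the law of a truthful $L$ given $\mathcal D$. Use functions $\ell$ as outcomes, with density $p(\ell\mid z)=e^{\ell(Y)-\ell(z)}$ relative to $\Pi$. By (2) the total mass is at most one, and we assign the remainder to a dummy outcome. At $z=Y$ the outcome has law $\Pi$, and $-\log p(\ell\mid z)=\ell(z)-\ell(Y)$. □

Noisy, rounded and partial reports are therefore allowed. Jensen's inequality shows that multiplying $L$ by a constant in $(0,1]$ preserves (2). Iterated expectation shows that adding adaptively chosen truthful leaks also preserves it.

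## 2.3 How Residuals Fail

Take $\bar K=I$, independent errors $\epsilon_i=Y_i-M_i\sim N(0,1)$, and $L(z)=\frac w2\|z-Y\|^2$. Give the released prior to Algorithm 2 of Kaul and Gordon, which sets its ridge parameter to $1$. Its normalized residuals are $|\epsilon_i|/\sqrt{2+w}$ for past trials and $|\epsilon_N|/\sqrt2$ for the future trial. At $w=6$ the interval is halved, and 95% coverage falls to about 67% for large $n$. Coverage tends to zero as $w\to\infty$.

# 3 Related Work

**Reusing calibration data.** Full conformal prediction [Vovk et al., 2005] and the jackknife+ [Barber et al., 2021] require refitting with known points added or removed. Sharma et al. [2023] allow tuning on calibration data within a KL budget around a known clean prior. Cho and Awan [2026] determine the coverage implied by differentially private training. Bayesian unlearning [Nguyen et al., 2020] divides out a known likelihood. Each approach needs knowledge or control of how the data were used. The leak in Section 2.3 is not private, and its KL divergence grows linearly in $n$.

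**Contamination.** Barber et al. [2023] and Clarkson et al. [2024] bound the loss of coverage in terms of the extent of nonexchangeability or contamination. Oren et al. [2024] test whether a language model has seen a benchmark. Closest in aim is a recent preprint [arXiv:2612.27189], which studies how leaked calibration answers affect coverage for multiple-choice language models, including experiments with membership scores. We know of no earlier method that uses a contaminated model and retains nominal coverage when every calibration point may have leaked to an unknown extent.

**E-values.** An e-value is a nonnegative statistic with mean at most one. Dividing a test score by the average score gives a conformal e-value [Vovk, 2020, Gauthier et al., 2025]. In our problem that average is unobservable. We handle it with an integral in the spirit of the method of mixtures [Robbins, 1970], then apply the randomized Markov inequality of Ramdas and Manole [2023]. The relation between hinge functions and tail means is due to Rockafellar and Uryasev [2000]. The reflection argument for true effects adapts the idea of Lemma 11 of Kaul and Gordon.

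**Slopes as scores.** Lagrange multipliers, which are slopes of a constrained objective, were among the first conformal scores [Saunders et al., 1999]. Hyvärinen [2005] used slopes of the log density to eliminate normalizing constants. We use them for their behavior under leaks.

# 4 Verbatim Leaks

Verbatim leaks can be neutralized exactly. This section gives two ways to do so, as a prelude to the general case.

**Proposition 2** (Invariant Slopes). *If $L$ is verbatim and differentiable, then $\nabla\widetilde H(Y,y')=\nabla H(Y,y')$ for every candidate $y'$. Full conformal prediction with scores $|\partial_i\widetilde H(Y,y')|$ returns the same set as it would without the leak, and covers $y$ with probability at least $1-\alpha$.*

*Proof.* We have $\nabla L(Y)=0$, and the scores $|\partial_iH(\bar Y)|$ are exchangeable. □

When $\bar K=\tau^2I$, this is the split conformal interval around the clean mean. If trials leak one at a time, we can often recover the whole clean prior, using a form of covariance selection [Dempster, 1972].

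**Proposition 3** (Blind Unlearning). *Let $H$ be Gaussian and $L(z)=\frac12\sum_iw_i(z_i-Y_i)^2$, with unknown $w_i\ge0$. Minimize $\operatorname{tr}P-\log\det P$ over matrices $P\succ0$ that agree with the released precision matrix off the diagonal. At $z=(Y,y')$, put $K^*=P^{-1}$ and $M^*=z-K^*\nabla\widetilde H(z)$. Any full conformal method run with $(M^*,K^*)$ retains its coverage. If $\bar K$ has unit diagonal, then $(M^*,K^*)=(\bar M,\bar K)$.*

*Proof.* The objective is strictly convex with compact sublevel sets. It has a unique minimizer, characterized by $P^{-1}$ having unit diagonal. The feasible set and $\nabla\widetilde H(z)$ do not depend on the leak. Hence $(M^*,K^*)$ is a permutation-equivariant function of $(\bar X,z)$, which is all that full conformal prediction requires. If $\bar K$ has unit diagonal, then $\bar K^{-1}$ is the minimizer, and $M^*=z-(z-\bar M)=\bar M$. □

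The last case includes the standard Gaussian and Laplace kernels on distinct features.

# 5 Conformal Meta-Analysis Under Truthful Leaks

This section contains the two coverage theorems. Fix a threshold $a\ge0$ in advance. It affects width but not coverage. Let $\zeta$ be uniform on $[0,1]$ and independent of everything else. Taking $\zeta=1$ instead gives larger, deterministic sets, which are therefore also valid.

For a candidate $y'$, put $z=(Y,y')$ and define
$$T_{y'}(h)=\sup_{\|\delta\|_\infty\le h}\big\{\widetilde H(z+\delta)-\widetilde H(z)-a\|\delta\|_1\big\},$$
$$e(y')=N\int_0^\infty e^{-T_{y'}(h)}\min_{\|\delta\|_\infty\le h}\big(|\partial_N\widetilde H(z+\delta)|-a\big)_+\,dh.\tag{3}$$
The integrand is zero where $T_{y'}(h)=\infty$. The function $T$ measures how far the released energy climbs near the data, beyond a slope of $a$ per trial.

**Theorem 1** (Coverage Under Every Truthful Leak). *Under the assumptions for Predicting Trials, $\mathbb E\,e(y)\le1$. The set $C=\{y':\alpha\,e(y')\le\zeta\}$ satisfies $\mathbb P(y\in C)\ge1-\alpha$.*

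For Gaussian priors there is an explicit interval. Let the released prior have mean $(\widetilde M,\tilde m)$ and covariance blocks $\widetilde K,\tilde k,\tilde k_0$. Let $\beta$ be the largest eigenvalue of its $N\times N$ precision matrix. Define
$$b=\widetilde K^{-1}\tilde k,\qquad r=\widetilde K^{-1}(Y-\widetilde M),\qquad\hat y=\tilde m+\tilde k^Tr,\qquad\sigma^2=\tilde k_0-\tilde k^Tb,$$
$$S(h)=a\|b\|_1+\frac{h\beta}2+\sum_{i=1}^n\Big(|r_i|-a+\frac{h\beta}2\Big)_+,\qquad A=\Big(\int_0^\infty e^{-hS(h)}\,dh\Big)^{-1}.$$
With $\rho=1+\|b\|_1$, the interval is
$$C=\hat y\pm\sigma^2(a+\zeta B),\qquad B=\frac{A}{\alpha N-2\rho}.\tag{4}$$
If $\alpha N\le2\rho$, or the released prior is not Gaussian, set $C=\mathbb R$. The condition $\alpha N>2\rho$ plays the role of Kaul and Gordon's idiocentricity: it limits how much the candidate can move the other trials' scores.

**Theorem 2** (Predicting Trials and Effects). *Let the clean prior be Gaussian. Under the assumptions for Predicting Trials, the interval (4) satisfies $\mathbb P(y\in C)\ge1-\alpha$. Under those for Predicting Effects, it also satisfies $\mathbb P(u\in C)\ge1-\alpha$.*

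```python
def predict(M, K, Y, m, k, k0, alpha, a):
    N = len(Y) + 1
    b, r = solve(K, k), solve(K, Y - M)
    center, var = m + k @ r, k0 - k @ b
    full = block([[K, k[:, None]], [k[None, :], array([[k0]])]])
    beta, rho = 1 / eigvalsh(full)[0], 1 + abs(b).sum()
    if alpha*N <= 2*rho:
        return -inf, inf
    S = lambda h: a*(rho-1) + h*beta/2 + maximum(abs(r)-a+h*beta/2, 0).sum()
    A = 1 / quad(lambda h: exp(-h*S(h)), 0, inf)[0]
    half = var * (a + uniform() * A / (alpha*N - 2*rho))
    return center - half, center + half
```

Algorithm 1: The interval (4), computed from the released mean and covariance. It does not use the within-trial variances.

## 5.1 Transferring a Climb

Write $\Psi(\delta)=H(\bar Y+\delta)-H(\bar Y)-a\|\delta\|_1$ for the climb of the clean energy. The next lemma is the only place where the coverage proofs use truthfulness. Its path may depend on the unknown clean prior, because $T$ takes a supremum over all perturbations.

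**Lemma 1** (Transfer). *Let $g_1,\dots,g_N:[0,\infty)\to[0,\infty)$ be continuous functions which are exchangeable and determined by $\mathcal D$. Put $G(h)=\int_0^h\sum_ig_i$. Suppose $\mathcal D$ determines a path with $\|\delta(h)\|_\infty\le h$ and $\Psi(\delta(h))\ge G(h)$. Then*
$$\mathbb E\Big[N\int_0^\infty g_N(h)\,e^{-T_y(h)}\,dh\Big]\le1.$$

*Proof.* Evaluating the supremum in $T_y(h)$ at $\delta(h)$ and using (1) gives
$$T_y(h)\ge G(h)+L\big(Y+\delta_{1:n}(h)\big)-L(Y).$$
The path is fixed given $\mathcal D$, so (2) yields $\mathbb E[e^{-T_y(h)}\mid\mathcal D]\le e^{-G(h)}$. By Tonelli's theorem, the expectation in the lemma is at most $N\,\mathbb EJ_N$, where $J_i=\int_0^\infty g_ie^{-G}$. The $J_i$ are exchangeable, and
$$\sum_iJ_i=\int_0^\infty G'e^{-G}\le1.$$
Hence $N\,\mathbb EJ_N\le1$. □

If (2) holds only with right side $e^{\ell\|z-Y\|_\infty}$ for a known $\ell$, the same proof works after adding $\ell h$ to $T$. Thus a bounded amount of misinformation can also be tolerated.

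## 5.2 Arbitrary Priors

**Lemma 2** (Climbing). *For every clean prior, the functions $g_i(h)=\min_{\|\delta\|_\infty\le h}(|\partial_iH(\bar Y+\delta)|-a)_+$ satisfy the hypotheses of Lemma 1.*

*Proof.* They are continuous and nonincreasing, and they are exchangeable by the symmetry of $H$. Let $h_i=\inf\{h:g_i(h)=0\}\in[0,\infty]$, and set
$$\delta_i(h)=\operatorname{sign}(\partial_iH(\bar Y))\,\min(h,h_i).$$
If $h<h_i$, then $|\partial_iH|\ge a+g_i(h)>0$ on the cube of radius $h$ around $\bar Y$. So $\partial_iH$ has constant sign there. Consequently, except at finitely many $h$,
$$\frac{d}{dh}\Psi(\delta(h))=\sum_{i:\,h<h_i}\big(|\partial_iH(\bar Y+\delta(h))|-a\big)\ge\sum_ig_i(h).$$
Integrate, using $\Psi(0)=0$. □

To prove Theorem 1, note that $L$ does not involve the last coordinate. If $T_y(h)<\infty$, then $L$ is finite on the cube, so $\partial_N\widetilde H=\partial_NH$ there. The minimum in (3) is therefore $g_N(h)$, and Lemmas 1 and 2 give $\mathbb E\,e(y)\le1$. Finally, $\mathbb P(\alpha e(y)>\zeta)\le\alpha\,\mathbb E\,e(y)\le\alpha$. □

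## 5.3 Gaussian Priors

For a Gaussian release, write $g(y')=(|y'-\hat y|/\sigma^2-a)_+$.

**Lemma 3** (Gaussian E-Value). *If the clean prior is Gaussian, then*
$$\mathbb E\,\frac{Ng(y)}{A+\rho g(y)}\le1,$$
*where the ratio is zero if the release is not Gaussian.*

*Proof.* Let $s=\nabla H(\bar Y)$. Take the constant functions $g_i=(|s_i|-a)_+$ and the path $\delta_i(h)=h\operatorname{sign}(s_i)\mathbf 1\{g_i>0\}$. Convexity of $H$ gives $\Psi(\delta(h))\ge h\sum_ig_i$, so Lemma 1 applies.

Suppose the release is Gaussian. Factoring it into its marginal on the past trials and its conditional on the future trial gives
$$\tilde s:=\nabla\widetilde H(\bar Y)=(r-bt,\ t),\qquad t=(y-\hat y)/\sigma^2.$$
Since $\tilde s_N=s_N$, we have $g_N=g(y)$, which we abbreviate to $g$. The Hessian of $\widetilde H$ is at most $\beta I$, and $|t|\le a+g$. Therefore
$$T_y(h)\le h\sum_{i=1}^N\Big(|\tilde s_i|-a+\frac{h\beta}2\Big)_+\le h\big(S(h)+\rho g\big).$$

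The function $e^{-hS(h)}-e^{-hA}$ integrates to zero. Because $S$ is increasing, it is nonnegative up to some $h_0$ and nonpositive afterwards. The function $e^{-h\rho g}-e^{-h_0\rho g}$ has the same sign pattern. Integrating their product gives
$$\int_0^\infty e^{-hS(h)-h\rho g}\,dh\ge\int_0^\infty e^{-hA-h\rho g}\,dh=\frac1{A+\rho g}.$$
Substitute these two bounds into Lemma 1. □

The factor $2$ in the definition of $B$ leaves room for the future trial's noise.

**Lemma 4** (Room for Noise). *Suppose (4) is finite. For all real $y'$ and $\eta$,*
$$\min\Big(2,\frac{g(y')}B\Big)\le\frac{\alpha Ng(y')}{A+\rho g(y')},\qquad\min\Big(1,\frac{g(y')}B\Big)\le\frac12\sum_\pm\min\Big(2,\frac{g(y'\pm\eta)}B\Big).$$

*Proof.* If $g\le2B$, then $A+\rho g\le A+2\rho B=\alpha NB$, which gives the first inequality. Its right side increases with $g$, so it also holds for $g>2B$. The second inequality is immediate if either term in the sum equals $2$. Otherwise it follows from the convexity of $g$. □

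To prove Theorem 2, restrict all expectations to the event that (4) is finite, since there is no error elsewhere. Lemmas 3 and 4 give $\mathbb E\min(2,g(y)/B)\le\alpha$. Averaging over $\zeta$,
$$\mathbb P(y\notin C)=\mathbb E\min(1,g(y)/B)\le\alpha.$$
For effects, apply the second inequality of Lemma 4 with $y'=u$ and $\eta=y-u$. The function $g$, the number $B$ and the finiteness event are determined by $x$, $L$ and the past trials. By symmetry of $y-u$, the two terms in the sum have equal expectations. Thus
$$\mathbb P(u\notin C)=\mathbb E\min(1,g(u)/B)\le\mathbb E\min(2,g(y)/B)\le\alpha.\qquad\square$$

# 6 The Price of a Leak

We now measure width when the clean prior is good. Let its covariance be $\bar K=\bar K_0+\tau^2I$. Here $\bar K_0$ comes from a kernel with diagonal at most $\bar\kappa$, and $\tau^2>0$ represents unexplained heterogeneity. The features are exchangeable, and
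$$\bar Y=\bar M+\bar F+\bar\epsilon,\qquad\bar F\mid\bar X\sim N(0,\bar K_0).\tag{5}$$
The errors $\epsilon_i$ are iid and independent of $(\bar X,\bar F)$. They have a symmetric unimodal density, sub-Gaussian tails and variance $\gamma^2$. For $\alpha<1/2$, define $q$ and $c_\alpha$ by
$$\mathbb P(|\epsilon_1|>q)=2\alpha,\qquad c_\alpha=\mathbb E\big[\,|\epsilon_1|\ \big|\ |\epsilon_1|>q\,\big].$$
Let $d=\mathbb E\operatorname{tr}(\bar K_0\bar K^{-1})$ be the effective dimension, which is at most the rank of the kernel. Put $\psi(t)=\min(t,\sqrt t)$, and let $|C|$ denote Lebesgue measure.

**Theorem 3** (Width). *Assume (5), and let $L(Y+\delta)=\xi^T\delta+\frac12\delta^TW\delta$ with $0\preceq W\preceq wI$. Take $a=q/\tau^2$. For $n\ge n_0$, the interval (4) satisfies*
$$\tfrac12\,\mathbb E|C|\le c_\alpha+O\Big(\sqrt{\frac dn}+\psi\Big(\frac{1+w}n\Big)+\frac{\mathbb E\|\xi\|_1}n\Big).$$
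*Here $n_0$ and the implied constant depend only on $\alpha,\tau,\bar\kappa$ and the error law. For verbatim leaks, $\xi=0$.*

If $\epsilon_i\sim N(0,\tau^2)$, the clean prior is exactly correct. At $\alpha=0.05$ we get $c_\alpha=2.063\,\tau$, whereas the Bayesian half-width is at least $1.960\,\tau$.

The lower bound uses the following *benchmark*. Take $\bar K_0=0$, iid features in $\mathbb N$, prior means $M_i=\mu(X_i)$, and the verbatim leak $\frac w2\|z-Y\|^2$. For any randomized predictor, let $\omega$ be the supremum of $\frac12\mathbb E|C|$ over $\mu$ and the feature distribution. The predictor may be tuned to $\tau$, $w$ and the error law. We call it *valid* for a class of leaks if it covers $y$ with probability at least $1-\alpha$ for all iid trials, all Gaussian clean priors and all leaks in that class.

**Theorem 4** (Optimality).

*(a) There is a $w_0>0$, depending only on $\alpha$, $\tau$ and the error law, such that for all $n\ge1$ and $w\ge w_0$, every predictor valid for truthful leaks has*
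$$\omega\ge c_\alpha\Big(1+\frac{\psi(\theta)}{12}\Big),\qquad\theta=\frac{\tau^4(w-w_0)}{2nc_\alpha^2}.$$
*For $N(0,\tau^2)$ errors, one may take $w_0=\tau^{-2}$.*

*(b) A predictor valid for all leaks has $\omega=\infty$.*

*(c) A predictor valid for verbatim leaks, which uses only the mean of the released prior, has $\omega=\infty$.*

In the benchmark $d=0$ and $\xi=0$. So for $w\ge2w_0$ and $n\ge n_0$, the minimax half-width under truthful leaks is $c_\alpha+\Theta(\psi(w/n))$.

## 6.1 Upper Bound

**Lemma 5** (Cost of Curvature). *For $s,v>0$,*
$$\Big(\int_0^\infty e^{-hs-h^2v/2}\,dh\Big)^{-1}\le s+\min(v/s,\sqrt v).$$

*Proof.* Since $\int_0^\infty(s+vh)e^{-hs-h^2v/2}\,dh=1$, the left side equals $s+v\bar h$, where $\bar h$ is the mean of the density proportional to $e^{-hs-h^2v/2}$. Reweighting a density by a decreasing function lowers its mean. Comparison with the exponential and half-normal densities gives $\bar h\le\min(1/s,1/\sqrt v)$. □

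*Proof of Theorem 3.* The leak does not change the prior's conditional law of the last coordinate given the others. Hence $b$ and $\sigma^2$ equal their clean values. Also $r=K^{-1}(Y-M)+\xi$ and $\beta\le\tau^{-2}+w$, where unbarred arrays refer to the past trials.

First consider the future trial. Its leverage $\pi=(\bar K_0\bar K^{-1})_{NN}$ equals $1-\tau^2/\sigma^2$, and $\mathbb E\pi=d/N$ by exchangeability. Since $\sigma^2=(-b,1)^T\bar K(-b,1)$, and conditioning reduces variance,
$$\tau^2(1+\|b\|_2^2)\le\sigma^2\le\tau^2+\bar\kappa.$$
Thus $\sigma^2=\tau^2(1+O(\pi))$ and $\|b\|_1=O(\sqrt{n\pi})$. For $n\ge n_0$ we always have $2\rho\le\alpha N/2$, and so
$$\frac{\sigma^2}{\alpha N-2\rho}\le\frac{\tau^2}{\alpha N}\Big(1+O\big(\sqrt\pi+1/n\big)\Big).\tag{6}$$

Next consider the past trials. With $Q=K_0K^{-1}$,
$$\tau^2K^{-1}(Y-M)-\epsilon=(I-Q)F-Q\epsilon.$$
Given $\bar X$, its expected squared norm is $\tau^2\operatorname{tr}(Q-Q^2)+\gamma^2\operatorname{tr}Q^2=O(\operatorname{tr}Q)$. Eigenvalue interlacing gives $\mathbb E\operatorname{tr}Q\le d$. By Cauchy–Schwarz, $D=a\|b\|_1+\|r-\epsilon/\tau^2\|_1$ therefore satisfies
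$$\mathbb ED\le O(\sqrt{nd})+\mathbb E\|\xi\|_1.$$

Let $\Sigma=\tau^{-2}\sum_{i\le n}(|\epsilon_i|-q)_+$, so $\mathbb E\Sigma=2\alpha n(c_\alpha-q)/\tau^2$. Put $\Sigma^+=\max(\Sigma,\mathbb E\Sigma/2)$. Chebyshev's inequality gives
$$\mathbb E\Sigma^+\le\mathbb E\Sigma+2\operatorname{Var}(\Sigma)/\mathbb E\Sigma=\mathbb E\Sigma+O(1).$$
Since $S(h)\le\Sigma^++D+h\beta N/2$, Lemma 5 gives
$$A\le\Sigma^++D+O\big(n\,\psi((1+w)/n)\big).$$

The expected half-width is $\mathbb E[\sigma^2a+\sigma^2A/(2(\alpha N-2\rho))]$. Apply (6), noting that $\Sigma^+$ is independent of $\pi$ and that $\mathbb E\sqrt\pi\le\sqrt{d/N}\le1$. The main terms total $q+\tau^2\mathbb E\Sigma/(2\alpha N)\le c_\alpha$, and the others are within the stated remainder. □

For any other $a$ with $\mathbb P(|\epsilon_1|>a\tau^2)>0$, the same proof gives the main term $a\tau^2+\mathbb E(|\epsilon_1|-a\tau^2)_+/(2\alpha)$. Setting $\zeta=1$ replaces $2\alpha$ by $\alpha$. For $N(0,\tau^2)$ errors and $\alpha=0.05$, this deterministic version has main term $2.338\,\tau$ at its best $a$.

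## 6.2 Lower Bound

The idea is to disguise a worse prior as the benchmark. With $m=\mu(x)$, the benchmark releases
$$\widetilde H(Y+\delta,z_N)=\frac{\epsilon^T\delta}{\tau^2}+\frac{\tau^{-2}+w}2\|\delta\|^2+\frac{(z_N-m)^2}{2\tau^2}.\tag{7}$$

**Lemma 6** (Disguise). *Let $(\epsilon_i,\epsilon_i^*)$ be iid integrable pairs, where $\epsilon_i$ has the benchmark error law and $\epsilon_i^*$ has a symmetric unimodal density. Keep the clean prior, but let $Y_i=\mu(X_i)+\epsilon_i^*$. Suppose a leak, formed without the future error, gives the predictor the same view of the prior as (7) whenever an independent coin lands heads, which has probability $p$. If the predictor has coverage at least $1-\alpha$ in all these scenarios, then $\mathbb P(|\epsilon_1^*|>\omega)\le\alpha/p$.*

*Proof.* Assume $\omega<\infty$. The function $\Gamma(t)=\mathbb P(|\epsilon_1^*|\le t)$ is concave and nondecreasing. A set of measure $2t$ contains $\epsilon_1^*$ with probability at most $\Gamma(t)$. The future error is independent of $C$ and $m$, so coverage implies
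$$\mathbb E^*[\Gamma(|C|/2)\mid\text{heads}]\ge1-\alpha/p,$$
where $\mathbb E^*$ refers to the disguised scenario.

Let the features be uniform on $\{1,\dots,J\}$, and average over iid $\mu(j)$ uniform on $[-J,J]$. In both scenarios, the predictor's input is the same function of $(\bar X,Y,\epsilon,m)$. Condition on distinct features, the errors and $m$. Then $Y$ is uniform on $[-J,J]^n$ shifted by $\epsilon$ in one scenario, and by $\epsilon^*$ in the other. The input laws therefore differ in total variation by at most
$$\frac{N^2}J+\frac{n\,\mathbb E|\epsilon_1-\epsilon_1^*|}{2J}.$$
In the benchmark, Jensen's inequality gives $\mathbb E\,\Gamma(|C|/2)\le\Gamma(\omega)$. Let $J\to\infty$. □

A truthful leak can add sub-Gaussian noise to the slopes. So we seek errors with a large quantile which such noise turns into the benchmark errors.

**Lemma 7** (Flattening the Tail). *There are $\nu>0$ and a coupling $(\epsilon_1,\tilde\epsilon_1)$ such that:*

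1. *$\tilde\epsilon_1$ has a symmetric unimodal density;*
2. *$|\tilde\epsilon_1|$ exceeds $q$ with probability $2\alpha$, and is then uniform on $[q,2c_\alpha-q]$;*
3. *$\mathbb E[e^{t(\epsilon_1-\tilde\epsilon_1)}\mid\tilde\epsilon_1]\le e^{\nu t^2/2}$ for all real $t$.*

*For $N(0,\tau^2)$ errors, one may take $\nu=\tau^2$.*

*Proof.* Given $|\epsilon_1|>q$, the overshoot $|\epsilon_1|-q$ has a nonincreasing density $f$. By Khintchine's representation [Feller, 1971, Section V.9], it is distributed as $\Theta R$, where $\Theta$ is uniform on $[0,1]$ and $R>0$ is independent. Thus $\mathbb ER=2(c_\alpha-q)$ and $f(0+)=\mathbb E[1/R]$.

Set $\tilde\epsilon_1=\epsilon_1$ when $|\epsilon_1|\le q$. Otherwise, with a common fair sign, set
$$\epsilon_1=\pm(q+\Theta R),\qquad\tilde\epsilon_1=\pm(q+\Theta\,\mathbb ER).$$
Property 2 is immediate. Property 1 holds because $1/\mathbb ER\le\mathbb E[1/R]=f(0+)$. Given $\tilde\epsilon_1$, the difference $\epsilon_1-\tilde\epsilon_1$ is $R-\mathbb ER$ times a known number in $[-1,1]$. The variable $R$ has sub-Gaussian tails, since $\mathbb P(R>2t)\le2\,\mathbb P(\Theta R>t)$. This gives property 3.

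For normal errors, $R$ has density $-tf'(t)\propto t(q+t)e^{-(q+t)^2/(2\tau^2)}$ on $(0,\infty)$. A density on an interval whose negative logarithm has second derivative at least $\tau^{-2}$ has variance at most $\tau^2$ [Brascamp and Lieb, 1976]. This applies to every exponential tilt of $R$. Its log moment generating function therefore has second derivative at most $\tau^2$, so $\nu=\tau^2$ works. □

*Proof of Theorem 4.* For (a), take iid copies of the coupling, and put
$$w_0=\nu/\tau^4,\qquad\lambda=\psi(\theta)/8,\qquad\epsilon_i^*=(1+\lambda)\tilde\epsilon_i.$$
Define two functions of the past trials:
$$L_1(Y+\delta)=\frac{(\epsilon-\tilde\epsilon)^T\delta}{\tau^2}+\frac{w_0}2\|\delta\|^2,\qquad L_2(Y+\delta)=-\frac{\lambda\,\tilde\epsilon^T\delta}{\tau^2}+\frac{w-w_0}2\|\delta\|^2.$$
Adding both to the clean energy produces (7). By property 3, $L_1$ is truthful. If $w=w_0$, then $L_2=0$, and we use $L=L_1$, $p=1$ and $\Delta=0$ below.

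If $w>w_0$, then completing the square and using $|\tilde\epsilon_i|\le2c_\alpha$ gives
$$L_2\ge-\Delta,\qquad\Delta=\lambda^2/\theta=\min(\theta,1)/64.$$
Put $p=1/(1+2\Delta)$, so that $pe^{\Delta}<1$. On heads, use $L=L_1+L_2$. On tails, use
$$L=L_1-\log\frac{1-pe^{-L_2}}{1-p}.$$
Both choices vanish at $Y$, and the average of $e^{-L}$ over the coin is $e^{-L_1}$. Hence $L$ is truthful.

Lemma 6 gives $\mathbb P(|\tilde\epsilon_1|>\omega/(1+\lambda))\le\alpha(1+2\Delta)$. By property 2,
$$\omega\ge(1+\lambda)\big(c_\alpha-2\Delta(c_\alpha-q)\big)\ge c_\alpha(1+\lambda)(1-2\Delta).$$
Since $2\Delta\le\min(\psi(\theta),1)/32$, the product $(1+\lambda)(1-2\Delta)$ is at least $1+\psi(\theta)\big(\frac18-\frac1{32}-\frac1{256}\big)\ge1+\psi(\theta)/12$.

For (b) and (c), take $\epsilon^*=(1+\lambda)\epsilon$ with arbitrary $\lambda>0$, and $p=1$. In (b), the leak $L(Y+\delta)=-\lambda\epsilon^T\delta/\tau^2+\frac w2\|\delta\|^2$ produces (7). In (c), use the verbatim leak $\frac{w'}2\|z-Y\|^2$ with $1+w'\tau^2=(1+\lambda)(1+w\tau^2)$. It produces the means $Y_i-\epsilon_i/(1+w\tau^2)$ and $m$, which are the means of (7). In both cases, Lemma 6 gives $\mathbb P((1+\lambda)|\epsilon_1|>\omega)\le\alpha$ for every $\lambda$. This forces $\omega=\infty$. □

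# 7 Conclusion

Rigorous prediction does not require the prior to be ignorant of the trials. It is enough that the prior learned about them truthfully and reports its uncertainty. The same trials can then serve as its check, with nominal coverage, at a cost in width that we have determined for the benchmark above. Theorem 4 shows that neither requirement can simply be dropped.

The guarantee has limits. Posteriors and exactly optimized objectives have the form (1), but a language model trained by stochastic gradient descent need not. The assumptions can also fail if a noisy report is counted repeatedly, or if a copy of a trial is mistaken for a different trial. Heavy-tailed priors retain coverage but may give unbounded sets, since their slopes vanish far from the data. The optimality result concerns observed effects, and we do not attempt to subtract within-trial noise. This paper reports no experiments. A natural next step is to fit a prior of the form (1) to an unaudited medical corpus and evaluate it on trials completed afterwards.
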